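# Sharp Degree–Discount Thresholds for Time-Discounted Influence Maximization

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In time-discounted influence maximization (TDIM), we choose $k$ seeds, and a user influenced at step $t$ is worth $U(t)$. Khan showed that greedy achieves the ratio $1-1/e$ for every decreasing $U$. We determine how far this guarantee can be improved when each user has limited direct influence. Let $U(t+1)/U(t)\to\alpha$, and let the probabilities leaving each node sum to at most a fixed integer $b\ge2$.

For $\alpha b>1$, under the independent cascade and maximum influence arborescence models, we compute the optimal polynomial-time ratio, up to an arbitrarily small $\varepsilon$ and an additive $O(k)$ term. Greedy attains this ratio, and exceeding it is **NP**-hard. If $U(0)>U(1)$ and **P** ≠ **NP**, then $1-1/e$ can be beaten by a constant, with no additive term, exactly when $\alpha<e/(b+e-1)$. We prove parallel results for independent cascades on undirected networks with certain edges, maximum degree $b+1$, and $\alpha<1$. There the critical rate is $e/b$, and a randomized rounding algorithm is optimal unless **NP** = **RP**.

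## 1. INTRODUCTION

Classical influence maximization [7] asks for $k$ seeds that reach as many users as possible. Khan [8] studied the variant in which early activations are worth more. He proved that the objective remains monotone and sub-modular, so that greedy achieves $1-1/e$. This analysis treats all utility functions alike. We ask when discounting permits a better guarantee.

For intuition, consider a user with $b$ followers, each of whom leads to an equal share of a large, distant audience. Let each step of delay multiply utility by $\alpha$, and normalize the user's value to 1. Suppose that other seeds already reach a $1-1/e$ fraction of this audience equally fast. Seeding the user then adds $1/e$. A follower reaches only a $1/b$ share, but does so one step sooner, and adds $(1/\alpha-1+1/e)/b$. The follower is the better choice precisely when
$$\alpha<\frac{e}{b+e-1}.$$

We prove that this comparison locates a computational threshold. For utilities with limiting decay rate $\alpha>1/b$, we define a ratio $\rho(\alpha,b)$ by optimizing over followers at all depths. We show that $\rho$ cannot be exceeded in polynomial time unless **P** = **NP** (Theorem 1), and that it is achieved up to $\varepsilon$ and an additive $O(k)$ term (Theorems 2 and 3). That term is negligible when the optimal utility per seed is large. It is not needed to locate the threshold if $U(0)>U(1)$ (Theorem 4). On directed networks with exponential utilities just below the threshold, it disappears altogether (Theorem 5). Our undirected algorithm requires certain edges, and we do not treat the linear threshold model.

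**Related Work and What Is New.** Cohen et al. [3] also studied influence with general decay functions, and gave scalable greedy algorithms. The $1-1/e$ barrier comes from Feige's theorem on maximum coverage [6]. Its usual application uses nodes of large out-degree. Replacing such a node by a tree does not preserve the problem under discounting, because the tree's internal nodes become competing seeds.

Khanna and Lucier [9] beat $1-1/e$ by a small constant for undiscounted independent cascades on undirected networks. Angriman et al. [1] proved hardness factors $1-1/e$ (directed) and $1-1/(4e)$ (undirected) for group-harmonic centrality without a degree bound. A curvature argument [4] exploits each seed's own utility, but that gain vanishes as cascades grow. Our gain persists for arbitrarily large cascades and has a matching lower bound. To our knowledge, neither $\rho$ nor the two critical rates were known.

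Two of our tools are borrowed. Comparing greedy with solutions of several sizes, and matching the resulting bound with copies of Feige's instance, is the approach of Rubinstein and Zhao [10] to random budgets. The linear program in Section 4 is the standard facility location relaxation [5].

## 2. PRELIMINARIES

A network has $n$ nodes and directed edges $(u,v)$ with probabilities $p_{uv}\in(0,1]$. The utility $U$ is a fixed, efficiently computable, non-negative, non-increasing function with $U(0)>0$. A user who is never influenced is worth $U(\infty)=0$.

We say that $U$ has *rate* $\alpha$ if $U(t+1)/U(t)\to\alpha$, taking $\alpha=0$ if $U$ eventually vanishes. The exponential, multiplicative, and linear utilities of [8], namely $\alpha^t$, $1/(t+1)$, and $\max\{1-\beta t,0\}$, have rates $\alpha$, 1, and 0.

PROBLEM 1 (TDIM). *Given a network and a budget $k$, find a set $S$ of $k$ nodes maximizing*
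$$F(S)=\sum_u\mathbb E\,[U(d(S,u))],$$
*where $d(S,u)$ is the step at which $u$ is influenced.*

We write OPT for the optimum, so $\mathrm{OPT}\ge kU(0)$. An algorithm has *asymptotic ratio* $r$ if, for some constant $C$, it always returns $F(S)\ge r\cdot\mathrm{OPT}-Ck$. For randomized algorithms, this is required in expectation. Constants may depend on $U$, $b$, and the desired accuracy, but not on the instance.

### 2.1 Diffusion Models and Network Classes

**Independent Cascade (IC).** Each edge is live independently with its probability, and $d(S,u)$ is the length of a shortest live path from $S$ to $u$ [7].

**Maximum Influence Arborescence (MIA).** The definition is the same, except that paths to $u$ may use only the fixed in-arborescence of most probable paths into $u$ [2].

Fix an integer $b\ge2$. We consider two cases.

**Directed Case.** Every node $u$ satisfies $\sum_vp_{uv}\le b$. Degrees may be unbounded. The model is IC or MIA.

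**Undirected Case.** Edges are symmetric and have probability 1, and the maximum degree is at most $b+1$. The model is IC, so $d$ is graph distance. In this case we always assume $\alpha<1$.

### 2.2 Properties of the Ratio

Let $T$ be a tree of depth $J$. In the directed case, every internal node has $b$ children, and edges point away from the root. In the undirected case, the root has $b+1$ children and other internal nodes have $b$.

For a node $x$ of depth $j\le J$ and a uniformly random leaf $\sigma$, let $D_j=d_T(x,\sigma)-J$. This is the delay of $x$ relative to the root. Its distribution does not depend on $J$:

- *Directed:* $D_j=-j$ with probability $b^{-j}$, and $D_j=\infty$ otherwise.
- *Undirected:* $D_j=j-2I$, where $I\in\{0,\dots,j\}$ and $\Pr[I\ge i]=\pi_i:=1/((b+1)b^{i-1})$ for $1\le i\le j$.

For $\alpha>0$, put $Y_j=\alpha^{D_j}$, with $\alpha^\infty=0$. A *mix* is a finitely supported sequence $\tau_0,\tau_1,\ldots\ge0$ with sum at most 1. Define
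$$G_\tau(\lambda)=\sum_j\tau_j\Pr[Y_j>\lambda],\qquad \Phi(\tau)=\int_0^\infty\big(1-e^{-G_\tau(\lambda)}\big)\,d\lambda,\qquad \rho=\sup_\tau\Phi(\tau).$$
The *critical rate* $\alpha_c$ is $e/(b+e-1)$ in the directed case and $e/b$ in the undirected case. In both cases, $\alpha_cb>1$.

LEMMA 1. *We have $\rho=1-1/e$ if $\alpha\ge\alpha_c$, and $\rho>1-1/e$ if $0<\alpha<\alpha_c$.*

PROOF. The function $\Phi$ is concave and equals $1-1/e$ at $\tau=(1,0,\dots)$. Its $j$-th partial derivative there is
$$g_j=\mathbb E\,g(Y_j),\qquad g(y)=\min\{y,1\}/e+(y-1)_+.$$
Since $g_0=1/e$, we get $\rho>1-1/e$ if $g_1>1/e$, and $\rho=1-1/e$ if all $g_j\le1/e$.

**Directed Case.** Here $g_j=b^{-j}(\alpha^{-j}-1+1/e)$. Thus $g_1\le1/e$ exactly when $1/\alpha\le(1-1/e)+b/e$, that is, when $\alpha\ge\alpha_c$. Convexity of $x^j$ then gives $\alpha^{-j}\le(1-1/e)+b^j/e$, so all $g_j\le1/e$.

**Undirected Case.** Here $g_1=(1/\alpha-1+1/e+b\alpha/e)/(b+1)$. As $\alpha<1$, this is at most $1/e$ exactly when $\alpha b\ge e$. Assume so, and couple the $Y_j$ by fixing $\sigma$ and walking randomly down from the root.

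For $j\ge2$, step $j$ continues along the path to $\sigma$ with probability $\pi_j$, which raises $g$ by $\alpha^{-j}(1-\alpha)$. It is the first step off that path with probability $(b-1)\pi_j$, which lowers $g$ by $\alpha^{-(j-1)}(1-\alpha)$. In the remaining case, $g$ also falls. Hence
$$g_j-g_{j-1}\le\pi_j\alpha^{-j}(1-\alpha)\big(1-\alpha(b-1)\big)\le0,$$
because $\alpha(b-1)\ge e-1$. □

In the directed case, $\rho$ is explicit. Let $w_0=c_0=1$, and for $j\ge1$ let $w_j=\alpha^{-j}-\alpha^{-(j-1)}$ and $c_j=b^j-b^{j-1}$. With $y_j=\sum_{i\ge j}\tau_ib^{-i}$, we have
$$\Phi(\tau)=\sum_jw_j(1-e^{-y_j})=\sum_j\alpha^{-j}\big(e^{-y_{j+1}}-e^{-y_j}\big).\tag{1}$$

LEMMA 2. *In the directed case with $1/b<\alpha<1$, an optimal mix has $y_j=(\mu-\ln(c_j/w_j))_+$, where $\mu$ is determined by $\sum_jc_jy_j=1$. If $h$ is the last index with $y_h>0$, then*
$$\rho=\alpha^{-h}-b^he^{-\mu}.$$

PROOF. We have $\tau_j=b^j(y_j-y_{j+1})$ and $\sum_j\tau_j=\sum_jc_jy_j$. The stated $y$ satisfies the Lagrange conditions for maximizing the concave function (1) subject to $y\ge0$ and $\sum_jc_jy_j\le1$. Since $\alpha b>1$, the sequence $c_j/w_j$ increases to infinity. So $y$ is non-increasing and finitely supported, and it comes from a mix. Substituting in (1) gives the value. □

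## 3. THE LOWER BOUND

We use Feige's theorem [6]: for every $\varepsilon>0$, it is **NP**-hard to distinguish set systems in which some $k$ sets cover the universe from those in which any $k$ sets cover at most a $1-1/e+\varepsilon$ fraction. We need a version with small sets that also controls collections of fewer than $k$ sets (compare [10, Theorem 2.2]).

LEMMA 3. *Fix $\delta\in(0,1)$. Consider sets $Z_1,\dots,Z_m$ over $N\ge1$ elements, and $k\le m$, such that some $k$ sets cover all elements and every $|Z_i|\le2N/k$. Call a list of $\ell\le k$ sets* good *if it covers more than $(1-e^{-\ell/k}+\delta)N$ elements. Unless* **P** = **NP**, *no polynomial-time algorithm always finds a good list.*

PROOF. Suppose that such an algorithm exists, and let $\theta=\delta/e$. Given any system that $k$ sets cover, we find $k$ sets whose coverage exceeds $1-1/e$ by a constant. This decides Feige's gap problem.

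While some set contains more than a $2/k$ fraction of the remaining elements, select it and delete its elements. If this lasts for $\lceil\theta k\rceil$ rounds, stop and complete the selection greedily to $k$ sets. Each greedy step covers at least a $1/k$ fraction of what remains, so the uncovered fraction is at most $e^{-1-\theta}$.

Otherwise, fewer than $\theta k$ sets were selected, and the residual system is empty or satisfies the hypothesis. If it is non-empty, find a good list for it and extend this list greedily to $k$ sets. The uncovered fraction is at most
$$(e^{-\ell/k}-\delta)e^{-(k-\ell)/k}\le1/e-\theta.$$
We have used at most $(1+\theta)k$ sets in total. Repeatedly discarding the least useful one leaves $k$ sets with coverage at least $(1-1/e+\theta)/(1+\theta)>1-1/e$. □

THEOREM 1. *Let $U$ have rate $\alpha>1/b$. In either case of Section 2.1, no polynomial-time algorithm has an asymptotic ratio larger than $\rho$, unless* **P** = **NP** *(or* **NP** = **RP***, for randomized algorithms). In the directed case, this holds even on acyclic networks with out-degree at most $b$ and in-degree at most 2.*

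PROOF. Suppose that an algorithm guarantees $(\rho+\varepsilon')\mathrm{OPT}-Ck$ with $\varepsilon'>0$. We use it to find good lists. Let $\varepsilon>0$ be a sufficiently small constant.

**Step 1: Decay estimates.** Choose $1/b<\alpha_0<\alpha<\alpha_1$, with $\alpha_1<1$ in the undirected case. Since $U$ has rate $\alpha$, there is $K\ge1$ such that
$$K^{-1}\alpha_0^s\le U(t+s)/U(t)\le K\alpha_1^s\qquad(t,s\ge0).\tag{2}$$
We claim that, for some $\kappa<1$,
$$\mathbb E\,U(t+D_j)\le\psi_jU(t)\quad(t\ge j),\qquad\text{where }\psi_j=K(j+1)\kappa^j.\tag{3}$$
In the directed case, take $\kappa=1/(\alpha_0b)$.

In the undirected case, the event $I=i$ contributes at most $Kb^{-i}\alpha_1^{j-2i}U(t)$ if $i\le j/2$, and at most $Kb^{-i}\alpha_0^{j-2i}U(t)$ if $i\ge j/2$. Both bounds are log-linear in $i$. Checking the endpoints $0$, $j/2$, and $j$ gives (3) with $\kappa=\max\{\alpha_1,b^{-1/2},1/(\alpha_0b)\}$.

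Letting $t\to\infty$ gives $\mathbb EY_j\le\psi_j$. Since $\Phi(\tau)\le\sum_j\tau_j\mathbb EY_j$, the ratio $\rho$ is finite. Fix $J_0$ such that $\psi_j\le\varepsilon/2$ for all $j>J_0$, and put $\delta=\varepsilon\alpha^{J_0}$.

**Step 2: The network.** Take an instance of Lemma 3. Let $M=\max\{N,m,2\}$ and $r=\lceil\log_2M\rceil$. The parameters $R\ge4r+2$, $H$, and $J$ are chosen in Step 3. A *block* consists of:

- for each set $Z_i$, a complete binary out-tree of depth $r$, whose root is *port $i$*;
- for each element $z$, a complete binary in-tree of depth $r$;
- for each pair $z\in Z_i$, a *link*, which is a path of length $R$ from the $z$-th leaf of the tree of $Z_i$ to the $i$-th leaf of the tree of $z$;
- for each $z$, an edge from the root of its in-tree to the root of an *audience*, which is a complete $b$-ary out-tree of depth $H$.

Take $m$ copies of the depth-$J$ tree $T$, and call their nodes $(i,x)$ *selectors*. Let $\Lambda$ be the set of leaves of $T$. For every $\sigma\in\Lambda$, create a block and identify its port $i$ with $(i,\sigma)$. We index audiences by $(\sigma,z)$.

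All edges have probability 1. In the undirected case, we ignore directions. The degree bounds hold by inspection. In the directed case, there is at most one path between any two nodes, so IC and MIA coincide.

Project each selector $(i,x)$ to $x$, and each node of block $\sigma$ to $\sigma$. This projection onto $T$ does not increase distances.

Let $L=R+2r+1$. The distance from $(i,x)$ to the root of audience $(\sigma,z)$ is
$$d_T(x,\sigma)+L\ \text{ if }z\in Z_i,\qquad\text{and at least }d_T(x,\sigma)+2L\ \text{ otherwise}.\tag{4}$$
To see this, note that deleting the links leaves one tree per set and one tree per pair $(\sigma,z)$. Every link joins trees of different kinds, so the path crosses an odd number of links. If it crosses one, then $z\in Z_i$ and the path is the direct route. If it crosses more, it has at least $3R\ge2L$ edges inside blocks, besides at least $d_T(x,\sigma)$ edges between selectors.

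An audience whose root is reached at step $t$ is worth $W(t)=\sum_{s=0}^Hb^sU(t+s)$. The function $W$ inherits (2) and (3). Also, for each fixed integer $s$, we have $W(t+s)/W(t)\to\alpha^s$ uniformly in $H$.

Seeding the selector roots of $k$ covering sets gives
$$\mathrm{OPT}\ge A:=|\Lambda|\,N\,W(J+L)\ge|\Lambda|\,N\,b^H\alpha_0^{L+H}U(J)/K.\tag{5}$$

**Step 3: Negligible pairs.** Call a seed–user pair $(v,u)$ *main* if $v=(i,x)$ is a selector of depth at most $J_0$, and $u$ lies in an audience $(\sigma,z)$ with $z\in Z_i$. For a fixed seed $v$, we bound $\sum_uU(d(v,u))$ over each of the four other kinds of pair.

(a) *The user is not in an audience.* At most $Q=M^2(R+8)$ such users project to each node of $T$. At most $2b^t$ nodes of $T$ lie at distance $t$ from a given node, and $|T|\le2|\Lambda|$. By (2), the sum is at most
$$Q\Big(\sum_{t\le J}2b^tU(t)+2|\Lambda|U(J)\Big)=O\big(Q|\Lambda|U(J)\big).$$
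By (5), this is $O\big(Q\alpha_0^{-L}(\alpha_0b)^{-H}\big)A$.

(b) *The user is in an audience, and $v$ is not a selector.* Then $v$ projects to a leaf. An audience has at most $2b^H$ users. By (3) and (5), the sum is at most
$$2b^HN|\Lambda|\,\psi_JU(J)\le2K\psi_J\alpha_0^{-L-H}A.$$

(c) *The seed is a selector $(i,x)$ of depth $j$, and the user's audience has $z\notin Z_i$.* In the directed case, the sum is zero. In the undirected case, (2)–(4) bound it by $N|\Lambda|\psi_jW(J+2L)\le K\psi_j\alpha_1^LA$.

(d) *The seed is a selector $(i,x)$ of depth $j>J_0$, and the user's audience has $z\in Z_i$.* Since $|Z_i|\le2N/k$, the sum is at most $2\psi_jA/k\le\varepsilon A/k$.

Now choose $R$, then $H$, then $J$, so that the bounds in (c), (a), and (b), respectively, are at most $\varepsilon A/k$. Increase $J\ge J_0$ further so that $Ck\le\varepsilon A$ and
$$W(J+L+s)\le(1+\varepsilon)\alpha^sW(J+L)\qquad(|s|\le J_0).\tag{6}$$
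Condition (6) only asks that $J$ exceed a constant. Each of the other conditions improves geometrically in the parameter being chosen. Thus $R,H,J=O(\log M)$ suffice, and the network has polynomial size. For any $k$ seeds, the pairs that are not main contribute at most $4\varepsilon A$.

**Step 4: Main pairs.** Let $S$ be the algorithm's output. For $j\le J_0$, let $\tau_jk$ be the number of its selectors of depth $j$.

For a leaf $\sigma$ and $\lambda>0$, form a list that contains $Z_i$ once for each seed $(i,x)$ of depth at most $J_0$ with $\alpha^{d_T(x,\sigma)-J}>\lambda$. Let $\ell(\sigma,\lambda)\le k$ be its length, and let $c(\sigma,\lambda)$ be the fraction of elements it covers. For uniform $\sigma$, we have $\mathbb E\,\ell(\sigma,\lambda)=kG_\tau(\lambda)$.

Each audience is served by its nearest seed. By (4) and (6), main pairs therefore contribute at most
$$(1+\varepsilon)A\int_0^{\alpha^{-J_0}}\mathbb E\,c(\sigma,\lambda)\,d\lambda.$$
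If no list is good, Jensen's inequality gives $\mathbb E\,c(\sigma,\lambda)\le1-e^{-G_\tau(\lambda)}+\delta$. Hence
$$F(S)\le\big((1+\varepsilon)(\rho+\varepsilon)+4\varepsilon\big)A.$$
For small $\varepsilon$, this contradicts the guarantee $F(S)\ge(\rho+\varepsilon'-\varepsilon)A$. So some list is good. There are only polynomially many distinct lists, and we can test them all, contrary to Lemma 3.

Finally, $F(S)\le\mathrm{OPT}$ always holds. A guarantee in expectation therefore yields the guarantee with $\varepsilon'/2$ with constant probability. Coverage can be verified, so the error is one-sided. □

If probabilities must be strictly below 1, as in [8], replace them by $1-n^{-3}$. This changes every value $F(S)$ by at most $U(0)$, so the lower bound is unaffected.

## 4. ALGORITHMS

**Greedy Algorithm.** Greedy repeatedly adds a new node $v$ maximizing $F(v\mid S)=F(S\cup\{v\})-F(S)$. We analyze it with exact gains. Polynomially many simulations estimate all the required gains to within $\eta U(0)$ with high probability. Using these estimates lowers each bound below by at most $2\eta kU(0)\le2\eta\,\mathrm{OPT}$.

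Let $O$ be an optimal seed set, and define its value with a head start of $j$ steps:
$$V_j=\sum_u\mathbb E\big[U(d(O,u)-j)\,\mathbf 1\{j\le d(O,u)<\infty\}\big].$$

LEMMA 4. *In the directed case, $\max_vF(v\mid S)\ge(V_j-F(S))/(kb^j)$ for every $S$ and every $j\ge0$.*

PROOF. Let $\gamma$ range over the simple paths of length $j$ that start in $O$. Write $v_\gamma$ for the endpoint and $p(\gamma)$ for the probability that $\gamma$ is live. Then $\sum_\gamma p(\gamma)\le kb^j$. Let $d_\gamma(u)$ be $d(v_\gamma,u)$ computed with the edges of $\gamma$ treated as dead.

In every outcome, $u$'s contribution to $V_j-F(S)$ is at most
$$\sum_\gamma\mathbf 1\{\gamma\text{ is live}\}\big(U(d_\gamma(u))-U(d(S,u))\big)_+.$$
Indeed, if $j\le d(O,u)<\infty$, take $\gamma$ to be the first $j$ edges of a path realizing $d(O,u)$. Otherwise, the contribution is non-positive.

Conditioning on $\gamma$ being live amounts to forcing its edges to be live. This leaves $d_\gamma(u)$ unchanged and can only decrease $d(S,u)$. Moreover, $d_\gamma(u)\ge d(v_\gamma,u)$. So the term for $\gamma$ has expectation at most
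$$p(\gamma)\,\mathbb E\big(U(d(v_\gamma,u))-U(d(S,u))\big)_+.$$
Summing over $u$ and $\gamma$ gives $V_j-F(S)\le\sum_\gamma p(\gamma)F(v_\gamma\mid S)$. □

THEOREM 2. *In the directed case, let $U$ have rate $\alpha>0$. For every fixed mix $\tau$ and $\varepsilon\in(0,1)$, greedy has asymptotic ratio $(1-\varepsilon)\Phi(\tau)$. For $\alpha b>1$, it therefore has every asymptotic ratio below $\rho$.*

PROOF. Let $\tau$ be supported on $j\le J_0$. Choose $t_0\ge J_0$ such that
$$U(t+s)\ge(1-\varepsilon)\alpha^sU(t)\qquad(t\ge t_0,\ |s|\le J_0).\tag{7}$$
Let $B$ be the part of OPT earned at steps $t\ge t_0$. In expectation, at most $kb^t$ users are influenced at step $t$. Hence $B\ge\mathrm{OPT}-O(k)$. By (7), $V_j\ge(1-\varepsilon)\alpha^{-j}B$ for $j\le J_0$.

Let $f(i/k)$ be greedy's value after $i$ iterations, and interpolate linearly on $[0,1]$. Since $f$ is non-decreasing, Lemma 4 gives
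$$f'\ge(V_j-f)/b^j\tag{8}$$
almost everywhere, for every $j$. Integrate (8) over consecutive intervals of lengths $\tau_0,\tau_1,\dots$, using index $j$ on the $j$-th interval. By (1),
$$f(1)\ge\sum_jV_j\big(1-e^{-\tau_j/b^j}\big)e^{-y_{j+1}}\ge(1-\varepsilon)\Phi(\tau)B.\qquad\square$$

**Rounding with Random Walks.** In an undirected network, a seed that moves away from a user still reaches her, only later. To exploit this, fix a mix $\tau$ with sum 1, adding any missing mass to $\tau_0$. Solve the linear program
$$\max\sum_{u,v}U(d(v,u))\,a_{uv}\quad\text{subject to}\quad\sum_vx_v=k,\quad\sum_va_{uv}\le1,\quad0\le a_{uv}\le x_v.$$
Its value is at least OPT.

Give every node exactly $b+1$ exits: its edges, together with dummy exits that lead back to itself. A *non-backtracking walk* takes a uniformly random exit first. Afterwards, it takes a uniformly random exit other than the one just traversed.

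We draw $k$ seeds independently as follows. Pick $v$ with probability $x_v/k$, pick $j$ with probability $\tau_j$, and take the endpoint of a $j$-step non-backtracking walk from $v$. Duplicates are replaced by arbitrary nodes.

THEOREM 3. *In the undirected case, let $U$ have rate $\alpha\in(0,1)$. For every $\varepsilon\in(0,1)$, this algorithm has asymptotic ratio $(1-\varepsilon)\Phi(\tau)$. For $\alpha b>1$, every asymptotic ratio below $\rho$ is therefore achievable in randomized polynomial time.*

PROOF. Choose $t_0$ as in (7). Fix a user $u$, and call $v$ *far* if $t=d(v,u)$ satisfies $t_0\le t<\infty$. Fix a shortest path from such a $v$ to $u$. The walk follows its first $i$ edges with probability $\pi_i$. If it follows exactly $I$ edges, it ends within distance $(t-I)+(j-I)$ of $u$. By (7), the utility it gives to $u$ stochastically dominates $\nu_vY_j$, where $\nu_v=(1-\varepsilon)U(d(v,u))$.

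Hence the probability that $u$ receives utility above $\lambda$ is at least
$$1-\exp\Big(-\sum_{v\text{ far}}a_{uv}G_\tau(\lambda/\nu_v)\Big)\ge\sum_{v\text{ far}}a_{uv}\big(1-e^{-G_\tau(\lambda/\nu_v)}\big),$$
by concavity and $\sum_va_{uv}\le1$. Integrating over $\lambda$, the expected utility of $u$ is at least $\Phi(\tau)\sum_{v\text{ far}}a_{uv}\nu_v$.

Pairs at distance below $t_0$ contribute at most $kU(0)\sum_{t<t_0}(b+1)^t=O(k)$ to the linear program. Summing over $u$ completes the proof. □

**Guarantees without the Additive Term.** A seed's own utility compensates for the additive loss. Let $w=U(0)-U(1)$. Then $F(S)-w|S|$ is the TDIM objective for the utility $\min\{U(t),U(1)\}$, and greedy makes the same choices for both objectives. Inequality (8) with $j=0$ needs no degree bound. Applying it to this second objective and integrating gives, in both cases,
$$f(s)\ge(1-e^{-s})\,\mathrm{OPT}+wk\,(s-1+e^{-s}).\tag{9}$$

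THEOREM 4. *Let $U$ have rate $\alpha$ and satisfy $U(0)>U(1)$. Consider either case of Section 2.1.*

1. *If $\alpha<\alpha_c$, then for some $c>0$, a randomized polynomial-time algorithm achieves $(1-1/e+c)\mathrm{OPT}$ in expectation on every instance. In the directed case, greedy suffices.*
2. *If $\alpha\ge\alpha_c$, then achieving $(1-1/e+c)\mathrm{OPT}$ is* **NP**-*hard for every $c>0$.*

PROOF. Part 2 follows from Lemma 1 and Theorem 1.

For Part 1, we first obtain a guarantee $(1-1/e+c')\mathrm{OPT}-Ck$ with $c',C>0$. If $\alpha>0$, it follows from Lemma 1 and Theorem 2 or 3. If $\alpha=0$, it is trivial, because $\mathrm{OPT}\le k\sum_t(b+1)^tU(t)=O(k)$.

By (9), greedy also guarantees $(1-1/e)\mathrm{OPT}+kw/e$. Return the better of the two solutions. Averaging the guarantees with weights proportional to $w/e$ and $C$ cancels the terms in $k$. □

Since our algorithms use sampling, the "exactly when" in the abstract should be read for randomized algorithms. Its impossibility half then needs **NP** ≠ **RP** in place of **P** ≠ **NP**.

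THEOREM 5. *For every $b\ge2$, there is $\alpha_*<\alpha_c$ with the following property. In the directed case with $U(t)=\alpha^t$ and $\alpha_*<\alpha<\alpha_c$, exact greedy achieves $\rho\cdot\mathrm{OPT}$ on every instance, and achieving any larger constant ratio is* **NP**-*hard.*

PROOF. Let $q=\ln(c_1/w_1)=\ln\frac{\alpha(b-1)}{1-\alpha}$ and $y=(1-q)/b$. As $\alpha$ increases to $\alpha_c$, we have $q\uparrow1$ and $y\downarrow0$. Once $y\le\ln(\alpha b)$, Lemma 2 shows that the mix $(q,1-q,0,\dots)$ is optimal.

Here $w=1-\alpha$ and $V_1=(\mathrm{OPT}-k)/\alpha$. Use (9) at $s=q$, and then (8) with $j=1$ on $[q,1]$. This gives
$$f(1)\ge\rho\cdot\mathrm{OPT}+k\Big[e^{-y}(1-\alpha)(q-1+e^{-q})-\frac{1-e^{-y}}{\alpha}\Big].$$
The bracket tends to $(1-\alpha_c)/e>0$. Hardness follows from Theorem 1. □

## 5. NUMERICAL VALUES

**The Optimal Ratio.** Table 1 evaluates the formula of Lemma 2. For every $b$, the directed ratio tends to 1 as $\alpha$ decreases to $1/b$. Indeed, $\rho\le\sup_j\mathbb EY_j=1$, while putting all mass on depth $j$ gives $\rho\ge\alpha^{-j}(1-e^{-b^{-j}})$ for every $j$.

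Table 1: Optimal Asymptotic Ratio in the Directed Case, $b=2$

| Rate $\alpha$ | 0.51 | 0.55 | 0.60 | 0.65 | 0.70 | $\ge e/(e+1)\approx0.731$ |
|---|---|---|---|---|---|---|
| Ratio $\rho$ | 0.903 | 0.753 | 0.680 | 0.648 | 0.634 | $1-1/e\approx0.632$ |

**The Utilities of [8].** For the multiplicative utility and for $0.9^t$, the ratio $1-1/e$ is optimal already at out-degree 2. For the linear utility, greedy beats it for every fixed $b$. On undirected networks with certain edges and utility $0.9^t$, the ratio $1-1/e$ can be beaten at maximum degree 4, since $e/3>0.9$. Beating it by a constant at maximum degree 5 is **NP**-hard.

## 6. CONCLUSIONS

For utilities with a limiting decay rate, discounting and bounded branching together determine how far the guarantee of [8] can be improved. The critical rate is $e/(b+e-1)$ on directed networks under IC and MIA, and $e/b$ on undirected networks with certain edges and $\alpha<1$. Our upper and lower bounds on the asymptotic ratio match whenever $\alpha b>1$. The corresponding ratios remain open for the linear threshold model, for non-integer $b$, and for undirected networks with uncertain edges.
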